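# A Short Proof of the Consistency of Greedy Search Linear Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract:** Forward selection is an inexpensive way to build a linear classifier from many features. Yang, Lin and Li (2023) proved that selecting features by their increments of the Mahalanobis distance recovers the support of the Bayes rule and attains the Bayes error asymptotically. We derive all three of their theorems from one deterministic estimate. The square root of an increment and the margin of the fitted classifier are both projections of the mean difference on a normalized direction, and this direction changes little when its inputs do. Probability is needed only to bound the entrywise errors of the sample means and covariance. The resulting bound on the increments is sharper than the original one and holds simultaneously for all small sets of features.

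*Key words and phrases:* forward selection; linear discriminant analysis; Mahalanobis distance; misclassification error; perturbation bound.

## 1. Introduction

Linear discriminant analysis (LDA) is a standard method of classification, but it can perform no better than chance when the features far outnumber the observations (Bickel and Levina, 2004). Under sparsity, consistency can be restored by thresholding (Shao et al., 2011), by linear programming (Cai and Liu, 2011), or by selecting features and then refitting (Wang, Cao and Miao, 2013). Judging a feature by what it adds to the Mahalanobis distance is an older idea, going back to the test for additional information of Rao (1948). Fujikoshi and Sakurai (2018) studied test-based selection in growing dimensions, and Li and Li (2018) related the increment to the Bayes error.

Yang, Lin and Li (2023), hereafter YLL, used these increments to construct the greedy search LDA (GS-LDA) rule. Their theory has three parts: concentration of an estimated increment, variable selection consistency, and error rate consistency. The concentration bound concerns one fixed set and one candidate feature. It has three regimes, according to the size of the increment, and a separate version for the first step. The relative error has different rates for bounded and diverging Mahalanobis distances.

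We prove these results without distinguishing any of those cases. The main point is to estimate the *square root* of the increment, whose error bound does not depend on the size of the increment. The square root is a projection on a vector of the form $A^{-1}a/\sqrt{a^\top A^{-1}a}$. The normalized slope of the classifier has the same form. One perturbation lemma therefore controls selection, stopping and classification.

The ingredients are classical. Writing an increment as a squared standardized coefficient is the discriminant analogue of the identity $F=t^2$ in regression. The passage from concentration to selection and then to the error rate is that of YLL, and the induction along a greedy path is familiar from sparse approximation (Tropp, 2004). The form of the error expansion comes from Shao et al. (2011), and relative error bounds of the kind obtained here appear for other rules in Cai and Liu (2011) and Wang, Cao and Miao (2013). None of their results is assumed. Beyond elementary normal theory and linear algebra, we quote only a tail bound for one chi-square variable.

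Section 2 describes the algorithm and the projection formula. Section 3 states the results, Section 4 treats non-normal data, and Section 5 discusses the simplification. Complete proofs follow in the Supplementary Materials.

## 2. The Greedy Search Algorithm

For $k=0,1$, we observe $n_k$ independent vectors $x_{ki}\sim N(\mu_k,\Sigma)$ in $\mathbb R^p$. The two samples are independent, and $n=n_0+n_1$. Put
$$\delta=\mu_0-\mu_1,\qquad \beta=\Sigma^{-1}\delta,\qquad \Delta_p=\delta^\top\Sigma^{-1}\delta .$$
Let $\mathcal M=\{j:\beta_j\ne0\}$ and $K=|\mathcal M|\ge1$. With $\hat\mu_k$ denoting the sample means, put
$$\hat\delta=\hat\mu_0-\hat\mu_1,\qquad \hat\mu=\frac{\hat\mu_0+\hat\mu_1}{2},\qquad \hat\Sigma=\frac1n\sum_{k,i}(x_{ki}-\hat\mu_k)(x_{ki}-\hat\mu_k)^\top .$$

For a set $S$ of features and $c\notin S$, define
$$\theta_{Sc}=\frac{(\delta_c-\Sigma_{cS}\Sigma_{SS}^{-1}\delta_S)^2}{\sigma_{cc}-\Sigma_{cS}\Sigma_{SS}^{-1}\Sigma_{Sc}},\tag{2.1}$$
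where terms involving an empty $S$ are zero. Define $\hat\theta_{Sc}$ in the same way from $\hat\delta$ and $\hat\Sigma$.

The algorithm starts at $S=\emptyset$ and repeatedly adds a feature $c$ that maximizes $\hat\theta_{Sc}$. After the first addition, it stops as soon as every remaining $\hat\theta_{Sc}$ is below a threshold $\tau$. Call the final set $\widehat{\mathcal M}$. The GS-LDA rule assigns a new observation $x$ to class 1 when
$$\hat\delta_{\widehat{\mathcal M}}^\top\,\hat\Sigma_{\widehat{\mathcal M}\widehat{\mathcal M}}^{-1}\,(x-\hat\mu)_{\widehat{\mathcal M}}\le h .$$
As in YLL's error formula (3.4), we take equal priors and $h=0$. The estimated cutoff $h=\log(n_1/n_0)$ is covered in Remark 2. Write $R$ for the misclassification probability given the training data. The Bayes error is $R_{\rm Bayes}=\Phi(-\sqrt{\Delta_p}/2)$.

Our analysis uses one further definition. For a positive definite matrix $A$ and a vector $a\neq0$, let
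$$w(A,a)=\frac{A^{-1}a}{\sqrt{a^\top A^{-1}a}} .$$
This vector satisfies $w^\top Aw=1$ and is unchanged when $a$ is multiplied by a positive number.

Let $\Delta(S)=\delta_S^\top\Sigma_{SS}^{-1}\delta_S$ and $T=S\cup\{c\}$, and let $e_c$ be the coordinate vector of $c$. Block inversion (Section S4) gives
$$\theta_{Sc}=\Delta(T)-\Delta(S),\qquad \sqrt{\theta_{Sc}}=\bigl|w(\Sigma_{TT},e_c)^\top\delta_T\bigr| .\tag{2.2}$$
The sample versions hold whenever $\hat\Sigma_{TT}$ is positive definite. For any $T\supseteq\mathcal M$ we have $\delta_T=\Sigma_{TT}\beta_T$, so $\Delta(T)=\delta_T^\top\beta_T=\Delta_p$. Consequently,
$$\theta_{\mathcal Mc}=0\quad(c\notin\mathcal M),\qquad \sqrt{\Delta_p}=w(\Sigma_{\mathcal{MM}},\delta_{\mathcal M})^\top\delta_{\mathcal M}.\tag{2.3}$$

## 3. Theoretical Properties

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_{\max}$ for the largest absolute entry. Throughout, $p\ge2$, $n_k\ge\kappa n$ for a constant $\kappa>0$, and
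$$\epsilon=\sqrt{(\log p)/n}\to0 .$$
Fix any $B>0$. Unless stated otherwise, the constants in $\lesssim$ and $O(\cdot)$ are nonrandom and depend only on $B$, $\kappa$ and the positive constants $m,M$ below. All assertions are for sufficiently large $n$. Our four conditions are those of YLL.

**Condition 1.** $\|\delta\|_{\max}\le M$.

**Condition 2.** The eigenvalues of $\Sigma$ lie in $[m,M]$.

The first lemma is standard and is the only concentration result we need.

**Lemma 1.** *Under Condition 2, there is a constant $C_0$ such that the event*
$$\mathcal E=\Bigl\{\max_k\|\hat\mu_k-\mu_k\|_{\max}\le C_0\epsilon,\ \ \|\hat\Sigma-\Sigma\|_{\max}\le C_0\epsilon\Bigr\}\tag{3.1}$$
*has probability at least $1-4p^{-B}$.*

The second lemma is deterministic, so its set and vectors may depend on the data.

**Lemma 2.** *Assume Conditions 1–2 and that $\mathcal E$ occurs. Let $T$ have size $t$, where $t\epsilon=o(1)$. Let $a,\hat a,d\in\mathbb R^t$ satisfy*
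$$a\ne0,\qquad\|\hat a-a\|\lesssim t\epsilon\|a\|,\qquad \|d-\delta_T\|_{\max}\lesssim\epsilon .$$
*Then $\hat\Sigma_{TT}$ is positive definite, and $w=w(\Sigma_{TT},a)$ and $\hat w=w(\hat\Sigma_{TT},\hat a)$ satisfy*
$$\hat w^\top d=w^\top\delta_T+O(t^{3/2}\epsilon),\qquad \hat w^\top\Sigma_{TT}\hat w=1+O(t\epsilon).$$

Taking $a=e_c$ gives the concentration of the increments.

**Theorem 1.** *Assume Conditions 1–2 and $s\epsilon=o(1)$. On $\mathcal E$, simultaneously for all $S$ with $|S|\le s$ and all $c\notin S$,*
$$\Bigl|\sqrt{\hat\theta_{Sc}}-\sqrt{\theta_{Sc}}\Bigr|\lesssim(s+1)^{3/2}\epsilon .\tag{3.2}$$
*In particular, $|\hat\theta_{\emptyset c}-\theta_{\emptyset c}|\lesssim\epsilon$ and, for $s\ge1$,*
$$|\hat\theta_{Sc}-\theta_{Sc}|\lesssim s^{3/2}\epsilon\,\max\bigl\{s^{3/2}\epsilon,\sqrt{\theta_{Sc}}\bigr\}.\tag{3.3}$$

Theorem 1 of YLL assumes $s^2\epsilon=o(1)$ and has the larger bound $s^2\epsilon\max\{s^2\epsilon,\sqrt{\theta_{Sc}},\theta_{Sc}\}$. It therefore follows from (3.3). The assertion for $S=\emptyset$ is their Corollary 1.

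Variable selection requires two more conditions.

**Condition 3.** $m\le\max_{c\in\mathcal M\setminus S}\theta_{Sc}\le M$ for every $S\subsetneq\mathcal M$.

**Condition 4.** The gap
$$g=\min_{S\subsetneq\mathcal M}\Bigl(\max_{c\in\mathcal M\setminus S}\theta_{Sc}-\max_{c\notin\mathcal M}\theta_{Sc}\Bigr)$$
satisfies $g/(K^2\epsilon)\to\infty$.

**Theorem 2.** *Assume Conditions 1–4 and $K^2\epsilon=o(1)$. There is a constant $C_1$ such that, if*
$$C_1K^3\epsilon^2\le\tau\le m/2,\tag{3.4}$$
*then $\widehat{\mathcal M}=\mathcal M$ on $\mathcal E$. Hence $P(\widehat{\mathcal M}=\mathcal M)\ge1-4p^{-B}$.*

YLL choose $\tau\asymp K^4\epsilon^2$ and obtain a failure probability of order $Kp^{-B}$. The choice $\tau=LK^4\epsilon^2$ tends to zero, so it satisfies (3.4) whenever $LK\ge C_1$. This covers every constant $L>0$ when $K\to\infty$, and every sufficiently large $L$ in general. For bounded $K$, the original statement also needs a sufficiently large constant, as Remark 1 shows.

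Taking $a=\delta_{\mathcal M}$ in Lemma 2 gives the error rate.

**Theorem 3.** *Under the assumptions of Theorem 2, including (3.4), the following hold on $\mathcal E$.*

*(a) $R=\Phi\bigl(-\tfrac12\sqrt{\Delta_p}\,\{1+O(K\epsilon)\}\bigr)$.*

*(b) If $\Delta_p$ is bounded, then $R/R_{\rm Bayes}-1=O(\epsilon)$, with a constant depending also on the bound.*

*(c) In all cases, $R/R_{\rm Bayes}-1=O(K^2\epsilon)$.*

*The same statements hold unconditionally with $O_P$ in place of $O$.*

Parts (a) and (b) are those of YLL's Theorem 3. Part (c) implies their rate $O_P(\max\{\Delta_p^{-1},K^2\epsilon\})$ for $\Delta_p\to\infty$ and shows that the term $\Delta_p^{-1}$ can be dropped.

## 4. Beyond the Normality Assumption

The distribution of the training data enters only through Lemma 1. Let $\epsilon\to0$ be any sequence, let $\hat\mu_k$ and the symmetric matrix $\hat\Sigma$ be any estimators, and define $\mathcal E$ by (3.1). The assertions made on $\mathcal E$ in Theorems 1 and 2 then hold with the same proofs. To use the heavier tails or robust estimators discussed by YLL, one need only bound $P(\mathcal E)$.

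For the error rate, suppose as in Shao et al. (2011) that, for $x$ from class $k$, all standardized projections $u^\top(x-\mu_k)/\sqrt{u^\top\Sigma u}$ have the same distribution function $\Psi$, with symmetric density $\psi$. Theorem 3(a) then holds on $\mathcal E$ with $\Psi$ in place of $\Phi$. If also $\psi(z)\lesssim(1+z)\Psi(-z)$ for $z\ge0$, then (b) and (c) hold on $\mathcal E$ with the benchmark $\Psi(-\sqrt{\Delta_p}/2)$.

## 5. Discussion

Three choices keep the proof short. First, on the square-root scale a single first-order estimate suffices. Squaring it gives both the linear error needed to rank useful features and the quadratic error needed to stop. Second, the estimate holds for all small sets on one event, so the dependence of the search path on the data needs no conditioning and no union bound over steps. Third, the increments and the classifier share the map $w$, so the classifier needs no perturbation analysis of its own.

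The only earlier proof of these theorems that we know of is in the online supplement to YLL, which we were unable to consult. Our comparisons refer to the statements and proof outline in their main text, numbered as in preprint SS-2021-0028. We do not claim that the powers of $s$ and $K$ are optimal.

## Supplementary Materials

### S1. Proof of Theorem 1

Apply Lemma 2 with $T=S\cup\{c\}$, $a=\hat a=e_c$ and $d=\hat\delta_T$. By (2.2), its first conclusion gives (3.2). For $u,v\ge0$,
$$|\sqrt u-\sqrt v|\le r\quad\Longrightarrow\quad|u-v|\le r(r+2\sqrt v).\tag{S.1}$$
This gives (3.3). It also gives the assertion for $S=\emptyset$, because $\theta_{\emptyset c}\le M^2/m$. ∎

### S2. Proof of Theorem 2

Work on $\mathcal E$. By (3.2), there is a constant $C$ such that
$$\Bigl|\sqrt{\hat\theta_{Sc}}-\sqrt{\theta_{Sc}}\Bigr|\le r:=CK^{3/2}\epsilon\qquad(S\subseteq\mathcal M,\ c\notin S).$$

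If $S\subsetneq\mathcal M$, Conditions 3 and 4 give $\theta_{Sc}\le M$ for every $c\notin S$. By (S.1), all errors $|\hat\theta_{Sc}-\theta_{Sc}|$ are $O(r)$, and hence smaller than both $g/2$ and $m/2$. Every maximizer of $\hat\theta_{Sc}$ therefore lies in $\mathcal M\setminus S$, and the maximum exceeds $m/2\ge\tau$. Starting from $\emptyset$, the algorithm thus reaches $\mathcal M$ in $K$ steps.

At $S=\mathcal M$, (2.3) gives $\hat\theta_{\mathcal Mc}\le r^2$ for all $c\notin\mathcal M$. With $C_1=2C^2$ we have $r^2<\tau$, so the algorithm stops. ∎

### S3. Proof of Theorem 3

Build $\mathcal M$ from $\emptyset$ by adding, at each step, its remaining element with the largest true increment. The $K$ increments lie in $[m,M]$ by Condition 3, and they sum to $\Delta(\mathcal M)=\Delta_p$. Thus
$$mK\le\Delta_p\le MK.\tag{S.2}$$

Work on $\mathcal E$, where $\widehat{\mathcal M}=\mathcal M$. With $\hat w=w(\hat\Sigma_{\mathcal{MM}},\hat\delta_{\mathcal M})$, the rule chooses class 1 when $\hat w^\top(x-\hat\mu)_{\mathcal M}\le0$. Its error in class $k$ is therefore $\Phi(-z_k)$, where
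$$z_k=\frac{\hat w^\top d_k}{2\sqrt{\hat w^\top\Sigma_{\mathcal{MM}}\hat w}},\qquad d_k=2(-1)^k(\mu_k-\hat\mu)_{\mathcal M}.$$
On $\mathcal E$ we have $\|d_k-\delta_{\mathcal M}\|_{\max}\lesssim\epsilon$ and $\|\hat\delta_{\mathcal M}-\delta_{\mathcal M}\|\lesssim\sqrt K\epsilon$, while $\|\delta_{\mathcal M}\|^2\ge m\Delta_p\ge m^2K$. So Lemma 2 applies with $a=\delta_{\mathcal M}$, $\hat a=\hat\delta_{\mathcal M}$ and $d=d_k$. By (2.3) and (S.2),
$$z_k=\frac{\sqrt{\Delta_p}+O(K^{3/2}\epsilon)}{2\sqrt{1+O(K\epsilon)}}=\frac{\sqrt{\Delta_p}}2\{1+O(K\epsilon)\}.$$
The average $R$ of the two errors equals $\Phi(-z)$ for some $z$ between $z_0$ and $z_1$. This proves (a).

For $y\ge0$, the function $\Phi(-y)-\phi(y)/(1+y)$ has derivative $-y\phi(y)/(1+y)^2\le0$ and vanishes at infinity, so it is nonnegative. This classical Mills ratio bound says that $|\frac{d}{dy}\log\Phi(-y)|\le1+y$. The mean value theorem, (a) and (S.2) now give
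$$\Bigl|\log\frac{R}{R_{\rm Bayes}}\Bigr|\lesssim\bigl(1+\sqrt{\Delta_p}\bigr)\sqrt{\Delta_p}\,K\epsilon\lesssim K^2\epsilon=o(1).$$
Exponentiating proves (c). If $\Delta_p$ is bounded, then so is $K$ by (S.2), and (b) follows.

When $p\to\infty$, the $O_P$ statements follow from $P(\mathcal E)\to1$. Bounded $p$ is covered in Remark 3. ∎

### S4. Proof of (2.2)

Let $\rho$ be the denominator in (2.1), and list $c$ last in $T$. The block inversion formula is
$$\Sigma_{TT}^{-1}=\begin{pmatrix}\Sigma_{SS}^{-1}&0\\0&0\end{pmatrix}+\frac{vv^\top}{\rho},\qquad v=\begin{pmatrix}-\Sigma_{SS}^{-1}\Sigma_{Sc}\\1\end{pmatrix}.$$
Its quadratic form at $\delta_T$ gives $\Delta(T)-\Delta(S)=(v^\top\delta_T)^2/\rho=\theta_{Sc}$. Its last column is $v/\rho$, so $w(\Sigma_{TT},e_c)=v/\sqrt\rho$. This gives the second identity. ∎

### S5. Proofs of the lemmas

**Proof of Lemma 1.** We use the usual polarization argument, as in Bickel and Levina (2008). For $Z\sim N(0,1)$, $W\sim\chi^2_\nu$ and $y>0$,
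$$P(|Z|>\sqrt{2y})\le2e^{-y},\qquad P(|W-\nu|>2\sqrt{\nu y}+2y)\le2e^{-y}.$$
The second bound is from Lemma 1 of Laurent and Massart (2000). Take $y=(B+2)\log p$.

Apply the first bound to the $2p$ coordinates of the vectors $\hat\mu_k-\mu_k$, whose variances are at most $M/(\kappa n)$. Apply the second to $n\,u^\top\hat\Sigma u/u^\top\Sigma u\sim\chi^2_{n-2}$ for the $p^2$ nonzero vectors $u=e_i\pm e_j$ with $i\le j$, each of which has $u^\top\Sigma u\le4M$.

Outside an event of probability at most $2(p^2+2p)e^{-y}\le4p^{-B}$, all these coordinates and all values $Q(u)=u^\top(\hat\Sigma-\Sigma)u$ are $O(\epsilon)$. Finally, $4(\hat\sigma_{ij}-\sigma_{ij})=Q(e_i+e_j)-Q(e_i-e_j)$. ∎

**Proof of Lemma 2.** Put $A=\Sigma_{TT}$ and $\hat A=\hat\Sigma_{TT}$. On $\mathcal E$ we have $\|\hat A-A\|\le C_0t\epsilon=o(1)$, so the eigenvalues of $\hat A$ are at least $m/2$. Dividing $a$ and $\hat a$ by $\|a\|$, we may assume $\|a\|=1$. Then $\|A^{-1}a\|\le1/m$, and
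$$\hat A^{-1}\hat a-A^{-1}a=\hat A^{-1}\bigl\{(\hat a-a)-(\hat A-A)A^{-1}a\bigr\}$$
has norm $O(t\epsilon)$. Hence $\hat a^\top\hat A^{-1}\hat a=a^\top A^{-1}a+O(t\epsilon)$. Since $a^\top A^{-1}a\ge1/M$, dividing by the square roots gives $\|\hat w\|\lesssim1$ and $\|\hat w-w\|\lesssim t\epsilon$. Using $\|\delta_T\|\le M\sqrt t$, we obtain
$$\hat w^\top d-w^\top\delta_T=\hat w^\top(d-\delta_T)+(\hat w-w)^\top\delta_T=O(t^{3/2}\epsilon),$$
$$\hat w^\top A\hat w-1=\hat w^\top(A-\hat A)\hat w=O(t\epsilon).\qquad∎$$

### S6. Remarks on the statements

**Remark 1 (the constant in the threshold).** Take $\Sigma=I$, $\delta=e_1$, $n_0=n_1$ and $p=n$. Conditions 1–4 hold with $K=1$. Given the observations of the first feature, the variables $N_c=\hat\delta_c-\hat\sigma_{1c}\hat\delta_1/\hat\sigma_{11}$, $c\ge2$, are independent centered normals with variance $4/n+\hat\delta_1^2/(n\hat\sigma_{11})\ge4/n$. So $\max_cN_c^2\ge4\epsilon^2$ with probability tending to one. On $\mathcal E$,
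$$\hat\theta_{\{1\}c}\ge N_c^2/\hat\sigma_{cc}\ge N_c^2/2 .$$
Thus $P(\widehat{\mathcal M}=\mathcal M)\to0$ for $\tau=K^4\epsilon^2$. For bounded $K$, the constant in $\tau\asymp K^4\epsilon^2$ cannot be arbitrary.

**Remark 2 (the estimated cutoff).** A cutoff $h$ changes each $z_k$ in Section S3 by an amount of absolute value
$$\frac{|h|}{(\hat w^\top\hat\delta_{\mathcal M})\sqrt{\hat w^\top\Sigma_{\mathcal{MM}}\hat w}},$$
which is $O(|h|/\sqrt K)$ by Lemma 2 and (S.2). The $O_P$ conclusions therefore persist whenever $h=O_P(\epsilon)$. This includes $h=\log(n_1/n_0)$ when the labels are sampled independently with equal priors, since then $h=O_P(n^{-1/2})$.

**Remark 3 (bounded dimension).** Along a subsequence with bounded $p$, one makes $P(\mathcal E)\ge1-4\cdot2^{-B}$ close to one by increasing $B$. The first $K$ steps in Section S2 need only $\tau\le m/2$, so $\widehat{\mathcal M}\supseteq\mathcal M$ on $\mathcal E$ for every $B$. Section S3 then applies to $T=\widehat{\mathcal M}$, which has bounded size and satisfies $\Delta(T)=\Delta_p$. This gives the $O_P$ statements in that case too.
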